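# Forgetting all spurious memories: trap-free pairwise networks at every load below one

Claude

*Autonomous unpublished manuscript*

**Abstract.** The dreaming kernel of Fachechi, Agliari and Barra brings the Hopfield model to about one pattern per neuron and is designed to erase spurious memories. We ask how complete this erasure can be with symmetric pairwise couplings, no self-couplings and no hidden units.

For every fixed $\alpha<1$ and at most $\alpha N$ independent unbiased patterns, we construct, with high probability, a network of $N$ neurons with extensive energy whose only local minima are the patterns and their negatives. Each of them attracts a Hamming ball of linear radius and is protected by an extensive barrier. Even approximate spurious states are absent: the total field on the unstable neurons is at least a constant times the distance to the nearest memory. From any initial state, zero-temperature Glauber dynamics therefore reaches a memory in $O(N\log N)$ expected updates. At small positive temperature it reaches the basin of one in $O(N)$ expected updates.

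We also prove that these properties force some neuron to have total synaptic weight of order $N$. This rules out the dreaming kernel at every sleep extent, while our network has just two such neurons. The construction is non-local, its constants depend on $\alpha$, and it uses one pattern as a sink for unrecognized inputs.

## 1 Introduction: the state of the problem

An associative memory should recall what it was taught and nothing else. The first requirement has a detailed theory. This paper is about the second.

In Hopfield's model [2], $N$ neurons $\sigma_i=\pm1$ store $P$ patterns $\xi^\mu\in\{\pm1\}^N$ through the Hebb matrix $J(0)=N^{-1}\sum_\mu\xi^\mu(\xi^\mu)^T$. The replica method predicts retrieval up to the load $P/N\approx0.14$ [3]. Well below this load the energy already has many unintended local minima [4–7].

Crick and Mitchison proposed that sleep removes such states [8], and Hopfield, Feinstein and Palmer gave a corresponding unlearning algorithm [9]. Building on the model of Dotsenko, Yarunin and Dorotheyev [10], Fachechi, Agliari and Barra [1] combined unlearning with reinforcement in the *dreaming kernel*
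$$J(t)=(1+t)\,J(0)\,(\mathbb I+tJ(0))^{-1}.$$
As the sleep extent $t$ grows, $J(t)$ tends to the projector onto the span of the patterns [11]. Its replica-symmetric capacity rises to about one, and retrieval survives thermal noise. This picture was later supported by interpolation [12] and by random duality [13]. A local variant also reaches load one in simulations [14].

None of these works shows that the spurious minima disappear. The closest rigorous result is that of Odlyzko [15], extended by Kahn, Komlós and Szemerédi [16]. Below load one, the span of the patterns contains no other sign vectors, so the projector has no spurious *ground* states. This leaves local minima untouched. Spurious minima can be avoided with non-quadratic energies [17], and large basins are available for specially designed pattern sets [18]. Here the energy must be quadratic and the patterns are random.

We show that complete forgetting is compatible with robust recall at every load below one (Theorem 1). We also identify a feature of the synapses that our quantitative form of forgetting requires, and that no amount of dreaming produces (Theorem 2). Section 2 states the result and derives its dynamical consequences. Section 3 gives the lower bound and the construction, which is analyzed in the appendices.

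## 2 Complete forgetting: the neural side

### 2.1 Definitions and main result

The entries $\xi_i^\mu$ are independent uniform signs. "With high probability" (w.h.p.) means with probability tending to one as $N\to\infty$. Unmarked norms are Euclidean or operator norms, and $d$ is Hamming distance.

**Definition 1.** A *network* is a symmetric $N\times N$ matrix $J$ with zero diagonal. Its fields, energy and *instability* are
$$h(\sigma)=J\sigma,\qquad H(\sigma)=-\tfrac12\sigma^TJ\sigma,\qquad U(\sigma)=\sum_i\max\{0,-\sigma_ih_i(\sigma)\}.$$
The *memories* are the elements of $\mathcal P=\{\pm\xi^1,\dots,\pm\xi^P\}$. A *path* is a sequence of single flips. A *descent* is a maximal path along which $H$ strictly decreases.

Flipping neuron $i$ changes $H$ by $2\sigma_ih_i$. So $U$ vanishes exactly at the local minima, strict or not. By Hoeffding's inequality, for $P\le N$ the memories are w.h.p. more than $N/3$ apart. We assume this throughout.

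**Theorem 1.** *For every $\alpha\in(0,1)$ there are $c,C,\rho>0$ such that, for $1\le P\le\alpha N$, w.h.p. there is a network with the following properties.*

1. *(Size.) $|H|\le CN$. The couplings are multiples of $N^{-2}$ of modulus at most $C$. All rows but two have Euclidean norm at most $C$.*
2. *(Forgetting.) For every state $\sigma$ and every memory $\xi$ nearest to it,*
$$U(\sigma)\ge c\,\max\{d(\sigma,\xi),\,H(\sigma)-H(\xi)\}.$$
3. *(Reinforcement.) Every memory $\xi$ has $\xi_ih_i(\xi)\ge c$ for all $i$. Every path that starts within $\rho N$ of $\xi$ and ends farther than $N/10$ from it rises at least $cN$ above its initial energy.*

**Remark 1.** Property 2 resembles the estimate behind bit-flip decoding of expander codes [19]. That estimate holds near a codeword, whereas property 2 holds on the whole cube. By Cover's count [20], no network has more than $(2+o(1))N$ random patterns as strict local minima. The load in Theorem 1 is thus optimal within a factor two.

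### 2.2 Dynamics with and without fast noise

One Glauber update at temperature $T>0$ picks a uniform neuron $i$ and flips it with probability $(1+e^{2\sigma_ih_i/T})^{-1}$. At $T=0$ it flips the neuron exactly when $\sigma_ih_i<0$.

**Corollary 1.** *For the network of Theorem 1:*

*(a) The local minima are exactly the memories. Every descent starting within $\rho N$ of a memory ends at that memory.*

*(b) At $T=0$, from any state, a memory is reached in $O(N\log N)$ expected updates.*

*(c) For $0<T\le\min\{c\rho/2,c/3\}$, from any state, the dynamics comes within $\rho N$ of a memory in $O(N)$ expected updates. With probability at least $1-e^{-N}$, it then stays within $N/10$ of that memory for $e^N$ updates.*

*Proof.* (a) The first claim is immediate from properties 2 and 3. A descent from within $\rho N$ of $\xi$ stays within $N/10$ of $\xi$, where there is no other memory.

For (b) and (c), note that $z/(1+e^{z/T})$ is at most $z/2$ for $z<0$ and at most $T$ for $z\ge0$. One update therefore changes $H$ in expectation by at most $-U/N+T$. This is at most $-c\rho/2$ while $d(\sigma,\mathcal P)>\rho N$. Since $|H|\le CN$, optional stopping shows that some ball of radius $\rho N$ around a memory $\xi$ is entered in $O(N)$ expected updates.

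At $T=0$ the dynamics then ends at $\xi$. By property 2, the gap $H-H(\xi)$ contracts in expectation by the factor $1-2c/N$ per update. The gap is at least $2c$ until $\xi$ is reached, because the last flip releases that much. This proves (b).

At $T>0$, let $\sigma$ be the entry state. By reversibility, the probability of being at $\sigma'$ after any given number of further updates is at most $e^{-(H(\sigma')-H(\sigma))/T}$. By property 3, the probability of leaving within $e^N$ updates is at most $e^N2^Ne^{-cN/T}\le e^{-N}$. ∎

The order $N\log N$ in (b) is optimal by the coupon collector bound, since every wrong neuron must be picked.

## 3 Complete forgetting: the synaptic side

### 3.1 A lower bound

Say that the memories are *isolated at radius* $d_0\ge0$ if, whenever $\xi\in\mathcal P$ and $d(\sigma,\xi)\le d_0$, no path from $\sigma$ along which $H\le H(\sigma)$ contains a memory other than $\xi$. Property 3 gives isolation at radius $\rho N$.

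The next result is deterministic. Its proof is a mountain-pass argument in the manner of combinatorial Morse theory [21].

**Theorem 2.** *In any network whose memories are isolated at radius $d_0$, some state $\sigma$ satisfies*
$$d(\sigma,\mathcal P)>d_0,\qquad U(\sigma)\le4\max_i\sum_j|J_{ij}|.$$

*Proof.* Insert the vertices of the cube in order of nondecreasing energy. Let $\sigma$ be the first vertex whose insertion creates a connected component containing two memories. It is joined to both by paths with $H\le H(\sigma)$, so $d(\sigma,\mathcal P)>d_0$. In particular $\sigma$ is not a memory, and its insertion merges at least two components.

Put $u_i=-\sigma_ih_i(\sigma)$. Let $V$ be the set of neurons whose flip leads to an earlier vertex. Then $u_i\ge0$ on $V$ and $U(\sigma)=\sum_Vu_i$. Split $V$ into nonempty sets $V_1,V_2$, where $V_1$ consists of the flips leading into one chosen earlier component.

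For $i\in V_1$ and $j\in V_2$, flipping both neurons cannot lead to an earlier vertex, since that vertex would already join two of these components. Hence
$$-2u_i-2u_j-4J_{ij}\sigma_i\sigma_j\ge0,$$
and so $u_i+u_j\le2|J_{ij}|$. Fixing $i_0\in V_1$ and $j_0\in V_2$ gives
$$U(\sigma)\le2\sum_{i\in V_1}|J_{ij_0}|+2\sum_{j\in V_2}|J_{i_0j}|.\qquad∎$$

**Corollary 2.** *Any network with properties 2 and 3 has a neuron $i$ with $\sum_j|J_{ij}|\ge c\rho N/4$. For fixed $c,\rho>0$ and $P\le N$, w.h.p. there is no $t\in[0,\infty]$ for which $J(t)$, with its diagonal deleted, has both properties.*

*Proof.* Apply Theorem 2 with $d_0=\rho N$. W.h.p. $\|J(0)\|\le9$ [22], and then $\|J(t)\|\le\max\{1,\|J(0)\|\}\le9$ for all $t$. So every row of $J(t)$ has absolute sum at most $9\sqrt N$. ∎

Some neuron must therefore be a *hub*, with total weight of order $N$. Our network has two hubs, and every other neuron has total weight $O(\sqrt N)$.

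### 3.2 The coupling matrix

Multiplying each neuron $i$ by $\xi^1_i$, we may assume that $\xi^1=\mathbf 1$. The other patterns remain independent and uniform. Split the neurons into:

- two hubs, with states $s_1,s_2$;
- a *detector* $B$ and a *gate* $D$, each of size $M=\lfloor(1-\alpha)N/20\rfloor$;
- a *core* $A$, of size $n=N-2M-2$.

All of these are ordinary neurons, which must take their prescribed values in every pattern.

Let $X,Y,Y'$ be the restrictions of the $N\times P$ pattern matrix to the rows in $A,B,D$. Let $Y_0$ be $Y$ with its first column set to zero. Put
$$X^+=(X^TX)^{-1}X^T,\qquad R=\mathbb I-XX^+.$$
Thus $\mathbb I-R$ is the long-sleep kernel of the core.

Draw independent standard Gaussian matrices $\Gamma$, of size $M\times n$, and $\tilde G=(g^1,g^2,G)$, of size $n\times(2+k)$. Choose $\ell$ of least sup norm subject to $X^T\ell=e_1$. Set
$$K=R\,(k^{-1}GG^T-\mathbb I)\,R,\qquad W_0=Y_0X^++n^{-1/2}\Gamma R,$$
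$$W=W_0+\mathbf 1\ell^T,\qquad W'=Y'X^+.$$
Every memory satisfies $R\xi_A=K\xi_A=0$, $W\xi_A=\xi_B$ and $W'\xi_A=\xi_D$. We use two order parameters,
$$x=\frac1M\Big(\sum_{j\in B}\sigma_j+\kappa\sum_{i\in A}\sigma_i\Big),\qquad y=\frac1M\sum_{j\in D}\sigma_j.$$

**Definition 2.** Put $\lambda'=8\lambda\omega^2/Q$ and
$$F_0=\tfrac12\sigma_A^T(K-\epsilon R)\sigma_A-\tfrac\lambda2\|\sigma_B-W\sigma_A\|^2-\tfrac{\lambda'}2\|\sigma_D-W'\sigma_A\|^2,$$
$$\Phi=\tfrac Q2x^2+8\omega xy+(1-12\omega)\,s_1\Big(x+\frac{\ell\cdot\sigma_A}Q\Big)+\omega s_2\Big(x-\frac{4\omega y}Q\Big),$$
$$F=F_0+\lambda M\Phi+\sum_{a=1}^2\Big[s_a\,w^a\cdot\sigma_A-\frac\Lambda{2n}(w^a\cdot\sigma_A)^2\Big].$$
The network $J$ is the Hessian of the quadratic form $F$, with its diagonal deleted and its entries rounded to the nearest multiples of $N^{-2}$.

On the cube, $H=-F+\text{const}+O(1)$. The rank $k$, the positive constants $\kappa,\epsilon,\omega,\lambda,Q,\Lambda$ and the vectors $w^1,w^2$ are specified in Appendix A. Given the constants, computing $J$ takes linear algebra and three linear programs.

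Informally, the terms work as follows.

- The matrix $K$ is almost invisible near a memory. Elsewhere it confines stable states of the core to a family of small entropy.
- The first hub biases the detector just below the level that a memory tolerates. The unwanted members of the family then magnetize the detector. The term $Qx^2/2$ amplifies this and drives the network to $\pm\xi^1$.
- The second hub and the gate destabilize the pass between each other memory and $\pm\xi^1$.
- The vectors $w^a$ give the hubs their prescribed values in the memories. The $\Lambda$ term keeps this correction small in every nearly stable state.

## 4 Conclusions

At every load below one, symmetric pairwise couplings can remove all spurious minima while keeping linear basins, extensive barriers and fast convergence. In the quantitative form of Theorem 1 this requires hubs, which the dreaming kernel lacks.

The construction shows what such networks can do, and is not meant as a biological learning rule. Its constants are poor. An input far from all memories need not be sent to the nearest one, since $\pm\xi^1$ act as sinks. We do not know whether Theorem 1 extends beyond load one, or whether a single hub suffices.

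## Appendix A. Estimates for random patterns and choice of constants

For large $N$ we have $M\le n$, $n\ge0.89N$ and $P\le(1-\delta)n$, where $\delta=(1-\alpha)/2$. Besides standard tail and covering bounds, we use the following results.

- An $m\times m'$ matrix of independent signs or standard Gaussians, with $m'\le m$, has norm at most $3\sqrt m$ w.h.p. [22].
- For such a sign matrix, $\Pr\big(s_{\min}\le z(\sqrt m-\sqrt{m'-1})\big)\le(C'z)^{m-m'+1}+e^{-c'm}$ for all $z>0$, with absolute constants [23].
- If $Z$ has independent, centered, 1-subgaussian coordinates of variance one, then $\Pr(|Z^T\Sigma Z-\operatorname{Tr}\Sigma|>z)\le2\exp\big(-c'\min\{z^2/\|\Sigma\|_F^2,\,z/\|\Sigma\|\}\big)$ (Hanson–Wright, see [24]).

**Lemma 1.** *There are $c_1,r_0,\rho_1,\gamma\in(0,1)$ and $C_1$, depending only on $\alpha$, such that w.h.p.:*

*(a) $c_1\sqrt n\,\|m\|\le\|Xm\|\le3\sqrt n\,\|m\|$ for all $m$.*

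*(b) For some $r\in[r_0,1]$, every $v$ with at most $\rho_1n$ nonzero entries satisfies $0.9r\|v\|^2\le v^TRv\le1.1r\|v\|^2$.*

*(c) Every $\psi\in\mathbb R^P$ equals $X^Tw$ for some $w$ with $\|w\|_\infty\le C_1\|\psi\|/n$.*

*(d) $\|R\sigma\|^2\ge\gamma\min_{\xi\in\mathcal P}d(\sigma,\xi_A)$ for every $\sigma\in\{\pm1\}^A$.*

Part (c) is a Kashin representation [25]. Part (d) is a stable form of Odlyzko's theorem. Its proof uses the splitting into large and small coordinates familiar from [23], followed by the Friedgut–Kalai–Naor phenomenon [26].

*Proof.* The claims are invariant under sign changes of the rows, so we may take all entries of $X$ independent. By [23] and a union bound, there is $c_1$ such that, for all small $\rho_1$, w.h.p.
$$s_{\min}(X_{S^c})\ge c_1\sqrt n\quad\text{for every set $S$ of at most $\rho_1n$ rows}.\tag{A.1}$$
Together with the norm bound this gives (a).

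(b) Put $\Sigma_S=(X_{S^c}^TX_{S^c})^{-1}$. Woodbury's identity gives
$$R_{SS}=(\mathbb I+X_S\Sigma_SX_S^T)^{-1}.$$
Fix $S$ and a unit vector $v$, and condition on $X_{S^c}$ with $\|\Sigma_S\|\le1/(c_1^2n)$. Hanson–Wright applied to $X_S^Tv$ gives
$$|v^TX_S\Sigma_SX_S^Tv-\operatorname{Tr}\Sigma_S|\le0.02,$$
except with probability $2e^{-c''n}$, where $c''$ does not depend on $\rho_1$.

For small $\rho_1$ we can take a union bound over $S$ and over a $1/4$-net of size $9^{|S|}$. This yields $\|X_S\Sigma_SX_S^T-(\operatorname{Tr}\Sigma_S)\mathbb I\|\le0.04$. The matrix $\Sigma_S-\Sigma_\emptyset$ is positive semidefinite of rank at most $|S|$, so its trace is at most $\rho_1/c_1^2\le0.01$. Hence (b) holds with $r=(1+\operatorname{Tr}\Sigma_\emptyset)^{-1}$ and $r_0=(1+c_1^{-2})^{-1}$.

(c) At most $\rho_1n$ coordinates of $Xm$ exceed $\|Xm\|_1/(\rho_1n)$ in modulus. Deleting them and using (A.1) gives $c_1^2n\|m\|^2\le\|Xm\|_1^2/(\rho_1n)$. Now $m\mapsto\|Xm\|_1$ is the support function of the convex set $X^T[-1,1]^n$. That set therefore contains the ball of radius $c_1\sqrt{\rho_1}\,n$.

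(d) For states within $\rho_1n$ of some $\xi_A$, the claim follows from (b). It remains to find $\zeta>0$ such that $\|R\sigma\|\le\zeta\sqrt n$ forces $\sigma$ to be that close.

For such $\sigma$, put $m=X^+\sigma$, so that $\|m\|\le1/c_1$. Write $m=m'+m''$, where $m'$ keeps the coordinates of modulus greater than $\zeta$. There are at most $j_0=(c_1\zeta)^{-2}$ of these.

We first show that w.h.p. $\|m''\|\le u_0\zeta$ for all such $\sigma$, with $u_0$ depending only on $\delta$. For $u\ge1$, consider all vectors with $\|m\|\le1/c_1$ and $u\zeta<\|m''\|\le2u\zeta$. Cover the possible $m'$ and $m''$ separately by balls of radius $\zeta/2$. This gives a $2\zeta$-net inside this set, of size at most $n^{O(1)}(9u)^P$.

If $X^+\sigma$ lies in the set, some net point $\hat m$ has $\|\sigma-X\hat m\|\le7\zeta\sqrt n$. Then at least $(1-\delta/2)n$ coordinates of $X\hat m$ are within $10\zeta/\sqrt\delta$ of $\pm1$.

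For fixed $\hat m$, each coordinate does this independently, with probability at most $C_\delta/u$ for some $C_\delta\ge1$. Indeed, condition on the contribution of $\hat m'$. The rest has standard deviation at least $u\zeta$, and its Berry–Esseen error is at most $1/u$. For $u\ge C_\delta$ the total probability is thus at most
$$n^{O(1)}(9u)^{(1-\delta)n}\,2^n\,(C_\delta/u)^{(1-\delta/2)n}\le n^{O(1)}\big(18C_\delta u^{-\delta/2}\big)^n.$$
Choose $u_0$ large and sum over the finitely many relevant values $u=2^ju_0$. This proves the claim, and hence $\|\sigma-Xm'\|\le(1+3u_0)\zeta\sqrt n$.

By Chernoff's bound, w.h.p. on every set of at most $j_0$ columns, each sign sequence occurs in at least half the expected number of rows. Let $Z$ be the sum of the $m'_\mu$ with independent uniform signs. It follows that $\mathbb E(|Z|-1)^2=O(\zeta^2)$. Since $\mathbb EZ^6\le15c_1^{-6}$, Cauchy–Schwarz gives
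$$\mathbb E(Z^2-1)^2\le\big(\mathbb E(|Z|-1)^2\;\mathbb E(|Z|+1)^6\big)^{1/2}=O(\zeta).$$
The left side equals $(\|m'\|^2-1)^2+2(\|m'\|^4-\sum_\mu m_\mu'^4)$. So as $\zeta\to0$, both $\|m'\|$ and $\|m'\|_\infty$ tend to one, and $m'$ approaches some $\pm e_\mu$. For small $\zeta$ this gives $d(\sigma,\pm\xi_A^\mu)\le\rho_1n$. ∎

Let $\varphi$ be the standard normal density, and put
$$L_0=\frac2{c_1\sqrt\gamma},\qquad c_0=\frac3{32}\varphi(2L_0+1)<0.04,\qquad\kappa=\frac{c_0M}{2n}.$$
The core then contributes at most $c_0/2$ to $|x|$. Choose $\rho_2\le\rho_1$ so small that $V=\sum_{j\le\rho_2n}\binom nj$ satisfies $(2N+1)V^2\le e^{c_0^2M}$ for large $N$. Put $\epsilon=\gamma\rho_2/16$.

**Lemma 2.** *There are positive constants $\theta<1$, $\eta\le\min\{\rho_2/5,\theta^2/100\}$ and $\rho_3\le\min\{\rho_1,1/(8C_1)\}$ such that, for $k=\lfloor\eta n\rfloor$, w.h.p.:*

*(a) $\|(R\tilde Gq)_S\|\ge\theta\sqrt n\,\|q\|$ for all $q\in\mathbb R^{k+2}$ and all $S$ with $|S|\ge\rho_2n/2$.*

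*(b) $\|K\|\le10/\eta$, and $|v^TKv|\le0.1\epsilon r_0\|v\|^2$ whenever $v$ has at most $\rho_3n$ nonzero entries.*

*Proof.* (a) Fix a unit vector $q$ and a set $S$ of size $\lceil\rho_2n/2\rceil$. The vector $(R\tilde Gq)_S$ is Gaussian with covariance $R_{SS}\succeq0.9r_0\mathbb I$. The probability that its norm is at most $2\theta\sqrt n$ is therefore at most $(C'\theta)^{|S|}$, where $C'=C'(\rho_2,r_0)$.

For any $k+2\le\rho_2n/4$, take a union bound over $S$ and over a $\theta/3$-net of the sphere. The result is at most $2^n(7C'^2\theta)^{\rho_2n/4}$, which tends to zero for small $\theta$. The bound $\|\tilde G\|\le3\sqrt n$ extends the estimate from the net to all $q$. Now fix $\eta$.

(b) The norm bound follows from $\|G\|\le3\sqrt n$. For fixed $v$, the quantity $v^TKv$ is distributed as $\|Rv\|^2(\chi^2_k/k-1)$. It exceeds $0.05\epsilon r_0\|v\|^2$ in modulus with probability exponentially small in $n$. For small $\rho_3$, take a union bound over supports and $1/4$-nets. ∎

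Put $\omega=\sqrt{\gamma\rho_3}/46$. Let $\mathcal F$ be the set of core states within distance $\rho_2n$ of some $\xi_A$ or of some vector $\operatorname{sign}(R\tilde Gq)$, with $\operatorname{sign}0=-1$. By the Sauer–Shelah lemma, a subspace of dimension at most $k+2$ has at most $\sum_{j\le k+2}\binom nj\le V$ sign vectors. So $|\mathcal F|\le e^{c_0^2M}$. The family depends only on $X$ and $\tilde G$.

**Lemma 3.** *W.h.p., every $\sigma\in\mathcal F$ farther than $\rho_3n$ from all $\pm\xi_A^\mu$, $\mu\ge2$, satisfies*
$$\#\{j\in B:(W_0\sigma)_j>-1+23\omega\}\ge(\tfrac12+c_0)M.$$

*Proof.* Condition on $X$ and $\tilde G$, and fix $\sigma$. Put $m=X^+\sigma$ and $z=\|R\sigma\|/\sqrt n\le1$. The coordinates of $W_0\sigma$ are independent copies of the symmetric variable
$$Z=\sum_{\mu\ge2}m_\mu\xi_j^\mu+zg,$$
where $g$ is an independent standard normal.

Let $\pm\xi_A^\nu$ be nearest to $\sigma$. Lemma 1(a,d) gives $\|m\mp e_\nu\|\le L_0z$. So $Z=Z_0+Z_1+zg$ with $\mathbb EZ_1^2\le L_0^2z^2$, where $Z_0=\pm\xi_j^\nu$ if $\nu\ge2$ and $Z_0=0$ if $\nu=1$. With probability at least $3/4$ we have $|Z_1|\le2L_0z$. Given such values of the signs, consider the following event.

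- If $\nu\ge2$, take the event $Z_0(Z_1+zg)\in(-z,-z/2)$. Here $z\ge46\omega$ by Lemma 1(d), so the event implies $|Z|<1-23\omega$.
- If $\nu=1$, take the event $|Z_1+zg|\le z/4$. It implies $|Z|\le1/4<1-23\omega$.

Either event holds for all $g$ in some interval of length $1/2$ inside $[-2L_0-1,2L_0+1]$. Hence $\Pr(|Z|<1-23\omega)\ge4c_0$. By symmetry, $\Pr(Z>-1+23\omega)\ge\frac12+2c_0$. Hoeffding's inequality bounds the failure probability for $\sigma$ by $e^{-2c_0^2M}$. Sum over $\mathcal F$. ∎

By Lemma 1(c), $\|\ell\|_\infty\le C_1/n$. W.h.p. $\|W\|,\|W'\|\le L$ for a constant $L\ge1$. Put $I_0=7L\sqrt{n/M}$. Both $\kappa$ and $I_0$ have positive limits, and we treat them as constants. Define linear forms
$$u^1(\sigma)=\lambda M(1-12\omega)(x+\ell\cdot\sigma_A/Q),\qquad u^2(\sigma)=\lambda M\omega(x-4\omega y/Q).$$

**Lemma 4.** *There is $\chi>0$ such that, for all small $\lambda$ and all $Q\ge1$, w.h.p. there are vectors $w^1,w^2$ with*
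$$\|w^a\|_\infty\le\epsilon r_0/40,\qquad\|w^a-\chi Rg^a\|\le\chi\theta\sqrt n/4,\qquad w^a\cdot\mathbf 1=0,$$
*and such that $u^a(\xi^\mu)+w^a\cdot\xi^\mu_A$ equals the entry of $\xi^\mu$ at hub $a$ for every $\mu\ge2$.*

*Proof.* The equalities read $X^Tw^a=\psi^a$. For $\mu\ge2$ we have $\ell\cdot\xi_A^\mu=0$, and the remaining coefficients of $u^a$ are at most $\lambda$ in modulus. The pattern matrix has norm at most $3\sqrt N$. Hence $\|\psi^a\|\le3\lambda N+\sqrt N\le5\lambda n$ for large $N$.

Put $\tau=\theta/(4+32C_1)$. Let $\hat g^a$ be $Rg^a$ clipped to $[-L_1,L_1]$. For a large constant $L_1\ge1$, w.h.p. $\|\hat g^a-Rg^a\|\le\tau\sqrt n$. Indeed, this norm has mean at most $\tau\sqrt n/2$ and is 1-Lipschitz in $g^a$. Since $X^TR=0$, we get $\|X^T\hat g^a\|\le3\tau n$.

Take $\chi=\epsilon r_0/(80L_1)$ and $\lambda\le\chi\tau$. By Lemma 1(c), there is a correction of sup norm at most $8C_1\chi\tau$ whose image under $X^T$ is $\psi^a-\chi X^T\hat g^a$. Adding it to $\chi\hat g^a$ gives $w^a$ with both stated bounds. ∎

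Fix $\lambda$ small enough for Lemma 4 and such that
$$\lambda\le\frac{\epsilon r_0\omega}{10^4L^2},\qquad\lambda(I_0+C_1)\le\frac{\epsilon r_0}{20}.\tag{A.2}$$
Then take $Q$ large in terms of all preceding constants, and finally $\Lambda$ large in terms of these and $Q$. The finitely many requirements on $Q$ and $\Lambda$ appear in Appendix B. Note that $\lambda'\le\lambda/Q$.

By Hoeffding's inequality, w.h.p. the sums of each $\xi^\mu$, $\mu\ge2$, over $A$, $B$ and $D$ are $O(\sqrt{N\log N})$. So, uniformly in $\mu\ge2$,
$$x(\xi^\mu)=o(1),\qquad y(\xi^\mu)=o(1),\qquad w^a\cdot\xi_A^\mu=o(N).\tag{A.3}$$

## Appendix B. Absence of traps: the proof of Theorem 1

Assume all the events of Appendix A. The rest of the argument is deterministic. Define
$$I=Qx+(1-12\omega)s_1+\omega s_2+8\omega y,\qquad I'=Qx/\omega-s_2/2,\qquad p_a=-\Lambda\,w^a\cdot\sigma_A/n.$$
Differentiating $F$ and removing the diagonal gives the fields, up to $O(1/N)$ in each coordinate:
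$$h_B=\lambda(W\sigma_A+I\mathbf 1),\qquad h_D=\lambda'(W'\sigma_A+I'\mathbf 1),\qquad h_{s_a}=u^a(\sigma)+w^a\cdot\sigma_A,$$
$$h_A=(K-\epsilon R+\Delta)\sigma_A+\lambda W^T(\sigma_B-W\sigma_A)+\lambda'W'^T(\sigma_D-W'\sigma_A)+f+\sum_ap_aw^a.$$
Here $\Delta$ is diagonal, and
$$\Delta_{ii}=\epsilon R_{ii}-K_{ii}+\lambda\|We_i\|^2+\lambda'\|W'e_i\|^2,$$
$$f=\lambda\kappa I\mathbf 1+\lambda M(1-12\omega)s_1\ell/Q+\sum_as_aw^a.$$
Lemmas 1, 2 and 4, together with (A.2), give
$$0\le\Delta_{ii}\le1.3\epsilon r,\qquad\|f\|_\infty\le0.1\epsilon r_0\ \text{ when }|I|\le I_0.\tag{B.1}$$

To compare $\sigma$ with a memory $\xi$, let $S$ be the set of *non-hub* neurons where they differ. Its parts $S_A,S_B,S_D$ have sizes $n_A,n_B,n_D$. Let $v$ equal $\xi$ on $S$ and zero elsewhere. Then $\sum_S\sigma_ih_i=-v\cdot h$.

**Proposition 1.** *There is $c>0$ such that every state with $x\ge1/2$, compared with $\xi^1$, satisfies $\sum_S\sigma_ih_i\le-c|S|$.*

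*Proof.* Since $\nabla F_0(\xi^1)=0$, we have $-v\cdot\nabla F_0(\sigma)=4F_0(v)\le2\|K\|n_A$. Since $w^a\cdot\mathbf 1=0$, we have $-p_aw^a\cdot v_A\le0$. Adding the diagonal and input terms gives
$$\sum_S\sigma_ih_i\le(2\|K\|+2-\lambda\kappa I)n_A+\lambda(1-I)n_B+\lambda'(1-I')n_D+o(|S|).$$
Both $I$ and $I'$ are at least $Q/2-1$, so the claim holds for large $Q$. ∎

**Proposition 2.** *Let $\xi=\pm\xi^\mu$ with $\mu\ge2$. If $n_A\le\rho_3n$ and $|I|\le I_0$, then*
$$\sum_{S_A}\sigma_ih_i\le-\tfrac16\epsilon r_0n_A+2\lambda L\sqrt{n_An_B}+2\lambda'L\sqrt{n_An_D},\tag{B.2}$$
$$\sum_{S_B}\sigma_ih_i\le-\lambda(1-|I|-o(1))n_B+2\lambda L\sqrt{n_An_B},\tag{B.3}$$
$$\sum_{S_D}\sigma_ih_i\le-\lambda'(1-|I'|-o(1))n_D+2\lambda'L\sqrt{n_An_D}.\tag{B.4}$$
*Moreover, there are $c,\rho'>0$ such that $\sum_S\sigma_ih_i\le-c|S|$ whenever $d(\sigma,\xi)\le\rho'N$.*

*Proof.* The identity $W\sigma_A=\xi_B-2Wv_A$ gives (B.3), and (B.4) follows in the same way. For (B.2), we bound the contributions to $-v_A\cdot h_A$.

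- The term $2v_A^T(K-\epsilon R)v_A$ is at most $-1.6\epsilon rn_A$, by Lemmas 1(b) and 2(b).
- The terms $\Delta$ and $f$ contribute at most $1.4\epsilon rn_A$, by (B.1).
- The detector contributes $2\lambda(Wv_A)\cdot(v_B-Wv_A)\le2\lambda L\sqrt{n_An_B}$. The gate is treated identically.
- Each $p_a$ contributes $(\Lambda/n)(w^a\cdot\xi_A-2w^a\cdot v_A)(w^a\cdot v_A)\le o(n_A)$, by (A.3).

For the last claim, take $\rho'$ small. By (A.3), we then have $|I|\le1-10\omega$ and $|I'|\le3/4$, whatever the hub states. Add (B.2)–(B.4), and use
$$4L\sqrt{n_An_B}\le\omega n_B+4L^2n_A/\omega$$
and its analogue for $D$. By (A.2), the coefficients of $n_A,n_B,n_D$ are all bounded above by negative constants. ∎

The main step is to exclude nearly stable states everywhere else.

**Lemma 5.** *For every $\rho'>0$ there is $c'>0$ such that, for large $N$, $d(\sigma,\mathcal P)>\rho'N$ implies $U(\sigma)\ge c'N$.*

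*Proof.* It suffices to take any sequence of realizations and states with $N\to\infty$ and $U(\sigma)=o(N)$, and to show that $d(\sigma,\mathcal P)=o(N)$.

The sum of $\sigma_ih_i$ over any set of neurons is at least $-o(N)$. Also, all but $o(N)$ *exceptional* neurons satisfy $\sigma_ih_i\ge-\sqrt{U/N}=-o(1)$. So a non-exceptional neuron whose field exceeds a positive constant is in state $+1$.

*Step 1: the hubs.* Up to $O(1)$, the sum $\sum_i\sigma_ih_i$ is twice the difference between $F(\sigma)$ and the mean of $F$ on the cube. Without its $\Lambda$ term, $|F|$ is at most $C'N$, with $C'$ independent of $\Lambda$. The mean of the $\Lambda$ term is $O(1)$. Therefore
$$\frac\Lambda n\sum_a(w^a\cdot\sigma_A)^2\le4C'N+o(N).$$
For large $\Lambda$ this gives $|w^a\cdot\sigma_A|\le\lambda M\omega^2/(20Q)$. The inequalities $s_ah_{s_a}\ge-o(N)$ now yield
$$s_1(Qx+\ell\cdot\sigma_A)\ge-\omega,\qquad s_2(Qx/\omega-4y)\ge-0.1.\tag{B.5}$$

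*Step 2: large input.* Suppose $I>I_0$. At most $4L^2n/I_0^2<M/10$ coordinates of $W\sigma_A$ exceed $I_0/2$ in modulus. So $x\ge0.8-c_0/2-o(1)\ge1/2$, and Proposition 1 gives $d(\sigma,\xi^1)=o(N)$. The case $I<-I_0$ follows by reversing all spins.

We may thus assume $|I|\le I_0$. Reversing all spins if necessary, we may also assume $s_1=1$. For large $Q$, the definition of $I$ and (B.5) give
$$|x|\le(I_0+1)/Q\le c_0,\qquad I+\ell\cdot\sigma_A\ge1-22\omega.\tag{B.6}$$

*Step 3: the core lies in $\mathcal F$.* This is clear if $\sigma_A$ is within $\rho_2n$ of some $\xi_A$. Otherwise $z=R\sigma_A$ satisfies $\|z\|^2\ge16\epsilon n$, by Lemma 1(d). Put $q=G^Tz/k$. By (B.1) and (A.2),
$$h_A=RGq-z+\sum_ap_aw^a+E,\qquad\|E\|\le4\epsilon\sqrt n.$$
Take the scalar product with $\sigma_A$. Since $p_aw^a\cdot\sigma_A\le0$, we get
$$k\|q\|^2\ge\|z\|^2-4\epsilon n-o(N)\ge\|z\|^2/2.$$
In particular, $\|q\|$ is bounded away from zero.

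Put $\tilde q=(\chi p_1,\chi p_2,q)$ and $g=R\tilde G\tilde q$. Using $\|E\|\le\|z\|$ and Lemma 4,
$$\|h_A-g\|\le2\|z\|+\tfrac\theta2\sqrt n\,\|\tilde q\|\le\big(2\sqrt{2\eta}+\tfrac\theta2\big)\sqrt n\,\|\tilde q\|\le0.8\,\theta\sqrt n\,\|\tilde q\|.$$
A non-exceptional neuron with $\sigma_ig_i\le0$ has $|g_i|\le|h_i-g_i|+o(1)$. So the restriction of $g$ to these neurons has norm less than $\theta\sqrt n\|\tilde q\|$. By Lemma 2(a) there are fewer than $\rho_2n/2$ of them. Hence $d(\sigma_A,\operatorname{sign}g)\le\rho_2n$.

*Step 4: detection.* Suppose $\sigma_A$ is farther than $\rho_3n$ from all $\pm\xi_A^\mu$ with $\mu\ge2$. Recall that $W\sigma_A=W_0\sigma_A+(\ell\cdot\sigma_A)\mathbf 1$. By Lemma 3 and (B.6), at least $(\frac12+c_0)M$ detector neurons have field at least $\lambda\omega-o(1)$. Thus $x\ge2c_0-c_0/2-o(1)$, contradicting (B.6).

So $n_A\le\rho_3n$ for some $\xi=\pm\xi^\mu$ with $\mu\ge2$, and Proposition 2 applies.

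*Step 5: the pass.* Put $\nu_A=\sqrt{n_A/M}$, and define $\nu_B,\nu_D\le1$ likewise. From (B.2),
$$\nu_A\le\frac{12L}{\epsilon r_0}(\lambda\nu_B+\lambda'\nu_D)+o(1).\tag{B.7}$$
With (A.2), this gives
$$\|W\sigma_A-\xi_B\|,\ \|W'\sigma_A-\xi_D\|\le2L\nu_A\sqrt M\le\omega\sqrt M/100.\tag{B.8}$$
Put $b=Qx/\omega$, so that $I=1+\omega(b-12+s_2+8y)$ and $I'=b-s_2/2$. There are three cases.

- If $b\le2$, then $I\le1-\omega$.
- If $s_2=-1$, then $b\le4.1$ by (B.5), so $I\le1-0.9\omega$.
- If $b>2$ and $s_2=1$, then $I'>3/2$. By (B.8), all but $0.002M$ gate neurons have field at least $\lambda'/4-o(1)$, so $y\ge0.99$. Now (B.5) gives $b\ge3.86$, whence $I\ge1+0.78\omega$. By (B.8) again, all but $0.002M$ detector neurons have field at least $\lambda\omega/2$. So $x>0.9$, contradicting (B.6).

For a lower bound on $I$, note that $|\ell\cdot\sigma_A|=2|\ell\cdot v_A|\le2C_1\rho_3\le1/4$. Since $\omega\le1/46$, (B.6) gives $I>0$. We conclude that $|I|\le1-0.9\omega$.

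*Step 6: contraction.* Now (B.3) gives $\nu_B\le(4L/\omega)\nu_A+o(1)$. Substitute this into (B.7), and use (A.2) and $\lambda'\le\lambda/Q$. We obtain
$$\nu_A,\ \nu_B\le C_2\nu_D/Q+o(1),$$
with $C_2$ independent of $Q$. By (A.3),
$$|x|\le2(\nu_A^2+\nu_B^2)+o(1)\le4C_2^2/Q^2+o(1).$$
For large $Q$ this gives $|I'|\le3/4$. Then (B.4) yields
$$\nu_D\le8L\nu_A+o(1)\le(8LC_2/Q)\nu_D+o(1).$$
For $Q\ge16LC_2$, all of $\nu_A,\nu_B,\nu_D$ tend to zero. ∎

**Proof of Theorem 1.** The block of $J$ on the non-hub neurons has bounded operator norm, and the hub couplings are bounded. This gives property 1.

*Local estimates.* Take $\rho'<1/10$ so small that, within distance $\rho'N$ of any memory $\xi$, Proposition 1 or 2 gives
$$\sum_S\sigma_ih_i\le-c|S|.\tag{B.9}$$
We also require that within $\rho'N$ of $\xi^1$ both hub fields exceed $\lambda M\omega/2$. This is possible because $w^a\cdot\mathbf 1=0$ and $x(\xi^1)\ge1$. At $\pm\xi^\mu$ with $\mu\ge2$, Lemma 4 shows that the hub fields have the correct sign and modulus $1+o(1)$. These facts, together with (B.9) for $|S|=1$, prove the strict stability in property 3.

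Let $\xi^s$ be $\xi$ with its hub states replaced by those of $\sigma$. Then
$$H(\sigma)-H(\xi^s)=\sum_S\big[\xi_ih_i(\xi^s)-\sigma_ih_i(\sigma)\big]=2\sum_S\xi_ih_i(\xi^s)-2v^TJv.$$
The numbers $\xi_ih_i(\xi^s)$ are bounded, by the field formulas, and are at least $c$, by (B.9) with $|S|=1$. So within distance $\rho'N$ of $\xi$,
$$2c|S|\le H(\sigma)-H(\xi^s)\le C|S|.\tag{B.10}$$
For $\xi\ne\pm\xi^1$ we also have $|H(\xi^s)-H(\xi)|\le5$.

*Property 2.* If $d(\sigma,\mathcal P)>\rho'N$, use Lemma 5 and $|H|\le CN$. Now let $0<d(\sigma,\xi)\le\rho'N$. If $S\ne\emptyset$, then $U\ge c|S|\ge c\,d(\sigma,\xi)/3$. If $S=\emptyset$, a wrong hub sees the same field as in $\xi$, because the hubs are not coupled to each other. So $U\ge1/2\ge d(\sigma,\xi)/4$.

By (B.10), the gap $H(\sigma)-H(\xi)$ is $O(d(\sigma,\xi))$, unless $\xi=\pm\xi^1$ and a hub is wrong. In that case $U\ge\lambda M\omega/2$, and the gap is at most $2CN$. This proves property 2 after decreasing $c$.

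*Barriers.* Let $\xi\ne\pm\xi^1$. A path as in property 3 crosses the sphere of radius $\lfloor\rho'N\rfloor$ around $\xi$. For $\rho$ small enough compared with $\rho'$, (B.10) gives an extensive rise in energy.

Finally let $\xi=\xi^1$, and put $x_*=x(\xi^1)=1+c_0/2$. On the cube,
$$\Big|F-\tfrac12\lambda MQx^2+\frac\Lambda{2n}\sum_a(w^a\cdot\sigma_A)^2\Big|\le C_3N,$$
with $C_3$ independent of $Q$ and $\Lambda$. For small $\rho$, the initial state of the path therefore has $x>x_*-c_0/25$ and
$$F\ge\tfrac12\lambda MQx_*^2-(C_3+1)N.$$
The final state has at least $N/10-M-2\ge N/25$ errors in $A\cup B$. Each of them lowers $x$ by at least $c_0/n$. A single flip changes $x$ by $O(1/N)$, so the path visits a state with $0\le x\le x_*-c_0/25$. There $F$ lies below its initial value by at least
$$\lambda MQc_0/50-(2C_3+1)N,$$
which exceeds $N$ for large $Q$. The case $\xi=-\xi^1$ follows by symmetry. ∎
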